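# The Spectrum of Polynomial Neural Networks Across Frequency, Degree and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial neural networks (PNNs) learn fine detail quickly, and this has been attributed to a slower eigenvalue decay of their Neural Tangent Kernel (NTK). We determine the NTK eigenvalues of the degree-$N$ ReLU $\Pi$-Net on $\mathbb S^d$ up to absolute constants, simultaneously for all frequencies $k\ge2$, degrees $N\ge2$ and dimensions $d\ge1$. The published lower bound $\Omega(k^{-d/2-2})$ for $N=2$ is false when $d\ge3$. Multiplication nevertheless accelerates a band of frequencies selected by the degree, and we find the largest acceleration at each frequency. For arbitrary placements of the products, we show that in fixed dimension the largest acceleration with $L$ ReLU layers has order $L\sqrt N$.

## 1 Introduction

Neural networks trained by gradient descent tend to fit low frequencies first [1]. For wide networks this *spectral bias* is governed by the NTK [2], whose eigenvalues are the rates at which spherical harmonics are learned [3]. For a two-layer ReLU network on $\mathbb S^d$, the nonzero eigenvalues have order $k^{-d-1}$ [4].

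Choraria et al. [5] asked how a Hadamard product changes these rates. Their main theorem states that the quadratic $\Pi$-Net has eigenvalues $\Omega(k^{-d/2-2})$ for $k\gg d$ and $k\not\equiv2\pmod 4$. They left open higher degrees, other placements of the products, and frequencies comparable to $d$. Wu et al. [6] later stated the bound $\Omega((N^2k)^{-d/2})$ for degree $N$.

These bounds cannot be raised in general, because they are already too large. We replace them by matching upper and lower bounds. Our contributions are:

1. We find the order of every eigenvalue with $k\ge2$, with constants independent of $k$, $N$ and $d$. We also obtain the exact high-frequency constant with a dimension-free error (Theorem 1).
2. We find the best degree for each frequency and the resulting speed-up (Theorem 2).
3. We bound the speed-up for arbitrary placements of the products, with sharp dependence on degree and depth (Theorem 3).

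## 2 Related Work

**Spectra of neural kernels:** Bietti and Bach [7] derive the eigenvalue decay of a dot-product kernel from its expansions at $\pm1$. They, and Chen and Xu [8], show that depth does not change the ReLU exponent. Holzmüller and Schölpple [9] treat other activations. For *fixed* $N$ and $d$, the limit $k\to\infty$ in Theorem 1(c) can also be derived from [7]. Such asymptotics do not reach the range in which the degree produces a large speed-up. Murray et al. [10] estimate eigenvalues from Taylor coefficients in fixed dimension, using a formula of Azevedo and Menegatto [11]. We start from the same formula.

**Polynomial networks:** The kernels studied here were computed in [5] for $N=2$ and in [6] for general $N$. Lyu et al. [12] study the NTK condition number of gated units. To our knowledge, estimates uniform in frequency, degree and dimension are new.

**Random walks:** Reading a neural kernel as a probability generating function goes back to [13, 14]. For a $\Pi$-Net this gives a heavy-tailed random walk. Our estimates for the walk use established methods: Cramér's tilting, the one-big-jump principle [15, 16], and Fourier integration by parts as in [17]. We include proofs because our step law is supported on the even integers together with $1$.

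## 3 Analysis of $\Pi$-Nets in the Kernel Regime

**Notation:** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the constants $c,C>0$, are absolute unless a subscript says otherwise. For a kernel $K(\langle x,x'\rangle)$ and the uniform probability measure on $\mathbb S^d$, let $\mu_k[K]$ be the eigenvalue on spherical harmonics of degree $k$. Throughout, $d\ge1$, $k\ge2$, and
$$\Lambda=k(k+d-1),\qquad \nu=\frac{\Lambda}{d},\qquad w=1+\frac{\nu}{\sqrt d},\qquad s=N^{2/3},\qquad I=\{k,k+2,\dots\}.$$
Note that $\nu\ge k$.

### 3.1 The network and its tangent kernel

The degree-$N$ $\Pi$-Net of width $\ell$ is
$$f(x)=\sqrt{2^N/\ell}\;W_{N+1}\big[\sigma(W_1x)*\cdots*\sigma(W_Nx)\big].$$
Here $\sigma$ is the ReLU, $*$ is the Hadamard product, and the weights are independent standard Gaussians. Let
$$g(u)=\frac{u(\pi-\arccos u)+\sqrt{1-u^2}}{\pi}$$
be the arc-cosine kernel. As $\ell\to\infty$, the last layer contributes $g^N$ to the NTK and each other matrix contributes $ug'g^{N-1}$ [5, 6]. The NTK is therefore $(ug^N)'$. We normalize it to have trace one:
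$$K_N=\frac{(ug^N)'}{N+1},\qquad \mu_{N,k}=\mu_k[K_N].$$
In the normalization of [5], the standard two-layer NTK is $\kappa=2K_1$ and the $\Pi$-kernel is $\kappa_\pi=\frac32K_2$.

### 3.2 Reference quantities

The eigenvalue of the monomial $u^n$ is zero for $n\notin I$. For $n\in I$ it is
$$\lambda(n)=\frac{n!\,\Gamma(\frac{d+1}2)}{2^n\,(\frac{n-k}2)!\,\Gamma(\frac{n+k+d+1}2)}.\tag{1}$$
The eigenvalue of $-\|x-x'\|=-\sqrt{2-2u}$ is
$$\rho_k=\frac{2^{d-1}\Gamma(\frac{d+1}2)^2}{\pi}\,\frac{\Gamma(k-\frac12)}{\Gamma(k+d+\frac12)}\asymp_d k^{-d-1}.\tag{2}$$

For $0<x\le N$, let $r(x)\in(0,1]$ solve $Nrg'(r)/g(r)=x$. Equivalently, $r=\cos\theta$, where $\theta\in[0,\pi/2)$ solves $\tan\theta/(\pi-\theta)=(N-x)/x$. Set $r(x)=1$ for $x>N$, and define
$$E(x)=g(r(x))^N\,r(x)^{-x},\qquad B(x)=x\,(r(x)^{-2}-1).$$

### 3.3 Spectral analysis

**Theorem 1.** *Let $d\ge1$, $k\ge2$ and $N\ge2$.*

*(a) If $N\le\nu$, let $N'\in\{N-1,N\}$ have the parity of $k$. Then*
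$$\mu_{N,k}\asymp\frac{w}{w+s}\,\lambda(N')+\rho_k\Big(\frac{\nu}{\nu-N+s+w}\Big)^{5/2}.$$

*(b) If $N>\nu$, the equation $B(\xi-1)=d-\Lambda/\xi$ has a unique root $\xi\in(\nu,N+1)$. Let $m=\max\{n\in I:n\le\xi\}$ and $U=N-m+s$. Then*
$$\mu_{N,k}\asymp\frac mN\left(\sqrt{\frac{U}{mN}}+\sqrt{\frac{NU}{NU+\Lambda}}\right)E(m)\,\lambda(m).$$

*(c) If $8N\le\nu$, then*
$$\frac{\mu_{N,k}}{\rho_k}=\frac{N}{\pi(N+1)}+O\Big(\frac N\nu+\sqrt N\,e^{-c\Lambda/N}\Big).$$

All proofs are in the Appendix. We write $\mu_{N,k}=\sum_n a_n\lambda(n)$, where $a_n$ are the Taylor coefficients of $K_N$. These peak near $N$, with width $s$ and a heavy right tail. The factor $\lambda(n)$ peaks near $\nu$, on the scale $w$. The proof finds the dominant terms for every relative position of the two peaks.

**Corollary 1.** *For all $d\ge1$ and $k\ge2$,*
$$\mu_k[\kappa_\pi]\asymp\rho_k,\qquad \mu_k[\kappa_\pi]=\frac{\rho_k}{\pi}\big(1+O(1/\nu)\big).$$
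*For even $k$, also $\mu_k[\kappa]\asymp\rho_k$ and $\mu_k[\kappa_\pi]/\mu_k[\kappa]=\frac12+O(1/\nu)$.*

**Remark 1.** By (2), Theorem 2 of [5] is false for $d\ge3$. Its exponent is exact for $d=2$ and not sharp for $d=1$. By Theorem 1(c), Theorem 7 of [6] fails for every $d$.

The proof in [5] mixes two normalizations of the Gegenbauer polynomials. Its addition formula needs the value $1$ at $u=1$, while its product formula uses the classical normalization. In the first normalization the product coefficients are nonnegative and sum to one, so they cannot grow with $k$.

**Remark 2.** A single product does have a qualitative benefit. The eigenvalues of $\kappa$ vanish for odd $k\ge3$, whereas those of $\kappa_\pi$ have order $\rho_k$ for both parities.

In fixed dimension, Theorem 1 reduces to one formula.

**Corollary 2.** *For all $k,N\ge2$,*
$$\mu_{N,k}\asymp_d N^{-d/2}e^{-k^2/(2N)}+(k+\sqrt N)^{-d-1}.$$

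The spectrum is flat up to $k\approx\sqrt N$. It then falls like a Gaussian and joins the usual power law near $k\approx\sqrt{N\log N}$.

### 3.4 The best degree

Under kernel gradient flow on the population squared loss, the residual at frequency $k$ decays as $e^{-\mu_kt}$. Define the *gain*
$$G_k[K]=\frac{\mu_k[K]}{K(1)\,\rho_k}.$$
For even $k$, Corollary 1 identifies it, up to an absolute constant, with the speed-up over the standard network at equal trace.

**Theorem 2.** *For all $d\ge1$ and $k\ge2$,*
$$\sup_{N\ge2}G_k[K_N]\asymp\min\{\sqrt\Lambda,\ \nu^{5/6}\},$$
*and $N=\lfloor\nu\rfloor$ attains this order.*

The best gain thus has order $k^{5/6}$ for $k\le d$, order $(k^2/d)^{5/6}$ for $d\le k\le d^{5/4}$, and order $k$ beyond.

### 3.5 Placement of the products

We describe a general architecture by its covariance $\Sigma$ and tangent kernel $\Theta$. Call a pair $(\Sigma,\Theta)$ *admissible* if it is built from copies of the input pair $(u,0)$ by finitely many of these operations:

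- **Affine layer:** $(\alpha\Sigma+\beta,\ \alpha\Theta+\alpha'\Sigma+\beta')$, with $\alpha>0$ and $\alpha',\beta,\beta'\ge0$.
- **ReLU:** $(q\,g(\Sigma/q),\ \Theta\,g'(\Sigma/q))$, with $q=\Sigma(1)$.
- **Sum:** $(\Sigma_1+\Sigma_2,\ \Theta_1+\Theta_2)$.
- **Product:** $(\Sigma_1\Sigma_2,\ \Theta_1\Sigma_2+\Sigma_1\Theta_2)$.

These are the usual infinite-width rules for branches with independent weights, and we take them as the definition. The input has *degree* one, products add degrees, and sums take the maximum. The *depth* is the largest number of ReLUs on a path from input to output.

**Theorem 3.** *If $(\Sigma,\Theta)$ is admissible with degree $N$, depth $L$ and $\Theta\ne0$, then for all $d\ge1$ and $k\ge2$,*
$$G_k[\Theta]\lesssim\min\{k,\sqrt d\}\,\min\{\sqrt\nu,\ (L+1)\sqrt N\}.$$
*For all $N,L\ge1$, some such pair satisfies $\limsup_kG_k[\Theta]\ge L\sqrt N/(2\pi)$ in every dimension.*

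**Remark 3.** No placement gives a decay slower than $k^{-d-1}$, but placement does affect the constant. With the products after the ReLUs, the limiting gain is below $1/\pi$ by Theorem 1(c). The extremal example puts the products first.

## 4 Numerical Evidence

Corollary 1 can be checked by hand. The odd part of $\kappa_\pi$ is $\pi^{-1}(\frac32u^2\arcsin u+u\sqrt{1-u^2})$. For odd $k$, its Fourier coefficient $F_k$ on $\mathbb S^1$ satisfies
$$\pi^2F_k=\frac{3}{2k^2}+\frac{3}{4(k-2)^2}+\frac{3}{4(k+2)^2}-\frac{2}{k^2-4}.$$
For $k=3,5,11,21$, the ratio $\pi F_k/\rho_k$ is approximately $4.78,\ 1.57,\ 1.09,\ 1.02$.

On $\mathbb S^3$ the eigenvalue is $(F_k-F_{k+2})/(k+1)\sim4\pi^{-2}k^{-4}$. This agrees with $\rho_k/\pi$ and independently contradicts the bound $\Omega(k^{-7/2})$.

## 5 Discussion

In the kernel regime, multiplication supplies the missing odd frequencies and shifts spectral mass to the band $k(k+d-1)\approx dN$. Placed before the activations, it also enlarges the tail constant. Our results concern infinite width and uniform data on the sphere, so they do not conflict with the finite-width experiments of [5, 6]. How much of the observed acceleration is due to feature learning remains open.

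# Appendix

## A The Eigenvalues of Monomials

The Funk–Hecke and Rodrigues formulas give, for polynomial $K$,
$$\mu_k[K]=\frac{\Gamma(\frac{d+1}2)}{2^k\sqrt\pi\,\Gamma(k+\frac d2)}\int_{-1}^1K^{(k)}(t)(1-t^2)^{k+d/2-1}\,dt.$$
By dominated convergence, this extends to
$$-\sqrt{2-2u}=-\sqrt2+\sum_{n\ge1}b_nu^n,\qquad 0<b_n=(2\pi)^{-1/2}n^{-3/2}(1+O(1/n)).$$
Beta integrals then give (1) and (2), and $\rho_k=\sum_nb_n\lambda(n)$. From (1),
$$\frac{\lambda(n-2)}{\lambda(n)}=\frac{(n-k)(n+k+d-1)}{n(n-1)}=1+\frac{d(n-\nu)}{n(n-1)}\qquad(n\in I).\tag{3}$$
So $\lambda$ is unimodal on $I$, with maximum $M=\lambda(n_0)$ at $n_0=\max\{n\in I:n\le\nu\}\ge\nu/2$.

**Lemma 1.**

*(i) If $n,n'\in I$, $n\le n_0$ and $0\le n'-n\le\nu/\sqrt d$, then $\lambda(n')\ge\lambda(n)/e$.*

*(ii) If $1\le n\le\nu$, then $\lambda(n)\lesssim M\exp(-c\,d(\nu-n)^2/(n\nu))$.*

*(iii) If $n\ge\nu$, then $\lambda(n)\lesssim M\exp(-c\min\{n-\nu,\nu\}/w)$.*

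*(iv) For $\gamma\in\{\frac32,\frac52\}$, $\sum_nn^{-\gamma}\lambda(n)\asymp Mw\nu^{-\gamma}$. In particular, $\rho_k\asymp Mw\nu^{-3/2}$ and $M\lesssim\rho_k\sqrt\Lambda$.*

*Proof.* (i) There are at most $\nu/(2\sqrt d)$ ratios (3) between $n$ and $n'$, each at most $1+2\sqrt d/\nu$.

(ii) We may assume $n\in I$. Since (3) is nonnegative, $d(\nu-n)^2/(n\nu)\le\nu-n$. This settles the case $\nu-n\le8$. Otherwise (3) gives
$$\log\frac{M}{\lambda(n)}\ge\frac{d(\nu-n)}2\sum_{j\in I,\ n<j\le(n+\nu)/2}\frac1{j^2}\gtrsim\frac{d(\nu-n)^2}{n\nu}.$$

(iii) On $[\nu+w,2\nu]$, the ratio (3) is at least $1+dw/(4\nu^2)\ge1+1/(4w)$.

(iv) The lower bound follows from (i) with $n=n_0$. For the upper bound, (ii) and (iii) show that $[\nu/2,2\nu]$ contributes $O(Mw\nu^{-\gamma})$. Each of the fewer than $\nu$ terms with $n<\nu/2$ is $\lesssim Mn^{-\gamma}e^{-cd\nu/n}\lesssim M\nu^{-\gamma}d^{-1/2}$. The terms with $n>2\nu$ contribute $\lesssim M\nu^{1-\gamma}e^{-c\nu/w}\lesssim Mw\nu^{-\gamma}$. ∎

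## B The Taylor Coefficients of the Kernel

Write $g(u)=\sum_jp_ju^j$. We have $p_0=1/\pi$, $p_1=1/2$ and $g''(u)=1/(\pi\sqrt{1-u^2})$. Hence $p_j=0$ for odd $j\ge3$, and
$$0<jp_j=\tfrac2\pi b_j(1+O(1/j))\qquad\text{for even }j\ge2.\tag{4}$$
Since $g(1)=g'(1)=1$, the sequence $(p_j)$ is a probability law with mean one. Let $S_N$ be the sum of $N$ independent steps with this law. Since $g(-1)=0$, each parity of $S_N$ has probability $1/2$. The Taylor coefficients of $K_N$ are
$$a_n=\frac{n+1}{N+1}\,\mathbb P(S_N=n),\qquad\text{with}\qquad\sum_na_n=1,\qquad\mu_{N,k}=\sum_na_n\lambda(n).$$

**Lemma 2.** *We have $(\log E)'=-\log r$. For $0<x<N$,*
$$r\asymp\frac xN,\qquad 1-r\asymp\Big(1-\frac xN\Big)^2,\qquad(\log r)'\asymp\frac{N-x}{xN},$$
$$B\asymp\frac{(N-x)^2}{x},\qquad-B'\asymp\frac{N(N-x)}{x^2},\qquad0\le-\log E\lesssim\frac{(N-x)^3}{x^2}.$$

*Proof.* The first identity follows from the equation defining $r$. Put $z=\tan\theta$ and $y=(N-x)/x$. Then $y=z/(\pi-\theta)\asymp z$, $r^{-2}=1+z^2$ and $B=xz^2$. This gives the estimates for $r$, $1-r$ and $B$. Next,
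$$\eta:=\frac{d\log z}{d\log y}=\Big(1+\frac{z}{(1+z^2)(\pi-\theta)}\Big)^{-1}\in[\tfrac34,1].$$
The derivative estimates follow from
$$(\log r)'=\frac{(1-r^2)\eta N}{x(N-x)},\qquad(\log B)'=-\frac{2\eta N-(N-x)}{x(N-x)}.$$
Finally, integrate $0\le-\log r\le z^2/2$ from $x$ to $N$ and use $E(N)=1$. ∎

**Lemma 3.** *Let $N\ge2$.*

*(a) For all $n$, $\mathbb P(S_N=n)\lesssim N(|n-N|+s)^{-5/2}$. The reverse inequality holds for $n\ge N-1$.*

*(b) For $1\le n\le N$, $\mathbb P(S_N=n)\asymp E(n)/v(n)$, where $v(n)^2=nN/(N-n+s)$.*

*(c) For $n\ge4N$, $a_n=\frac{N}{\pi(N+1)}b_n(1+O(N/n))$.*

*Proof.* For $0<r\le1$, let $\mathbb P_r$ be the law of the walk with step probabilities $p_j^{(r)}=p_jr^j/g(r)$. Let $\phi_r$ be the characteristic function of one step. For $0<|t|\le\pi$, put $J=\min\{\pi/|t|,1/(1-r)\}$. Since $r^{j-1}\ge1/e$ for $j\le J$,
$$1-|\phi_r(t)|^2\ge p_0^{(r)}\sum_{1\le j\le J}p_j^{(r)}(1-\cos jt)\gtrsim r\,t^2\sqrt J.\tag{5}$$

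We also use Gnedenko's local limit theorem [18]: for integer steps of span one, if $(S_N-N)/s$ converges to a stable law with density $\psi$, then
$$\sup_n\big|s\,\mathbb P(S_N=n)-\psi((n-N)/s)\big|\to0.$$
By (4) this applies with index $3/2$, so $\psi$ is continuous and positive on $\mathbb R$. Moreover, $\mathbb P(S_N=n)>0$ for all $N\ge2$ and $n\ge0$. Therefore
$$\mathbb P(S_N=n)\asymp_A1/s\qquad(n\ge0,\ |n-N|\le As).\tag{6}$$

(a) Let $\phi(t)=e^{-it}g(e^{it})$ and $\delta=\operatorname{dist}(t,\pi\mathbb Z)$. On $[-\pi,\pi]$, (5) gives $|\phi|\le e^{-c|t|^{3/2}}$. The formula for $g''$ and $\phi'(0)=0$ give
$$|\phi'|\lesssim|t|^{1/2},\qquad|\phi''|\lesssim\delta^{-1/2},\qquad|\phi'''|\lesssim\delta^{-3/2}.$$
Thus $F=(\phi^N)''$ satisfies $|F|\lesssim N\delta^{-1/2}$ and $|F'|\lesssim N\delta^{-3/2}$. For $x=n-N\ne0$,
$$x^2\,\mathbb P(S_N=n)=-\frac1{2\pi}\int_{-\pi}^\pi F(t)e^{-ixt}\,dt.$$
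Bound the integral directly where $\delta\le1/|x|$, and integrate by parts elsewhere. The result is $O(N|x|^{-1/2})$. Together with (6), this proves the upper bound. That bound also holds for $N=1$, by (4).

By (6), it suffices to prove the lower bound for $x\ge As$, with $A$ a large constant. Consider the event that the first $N-1$ steps are less than $x/2$, that $|S_{N-1}-N|\le x/2$, and that $S_{N-1}\equiv n\pmod2$. Its probability is at least $\frac12-O(Nx^{-3/2})\ge\frac14$. On this event $n-S_{N-1}$ is even and lies in $[x/2,3x/2]$, so the last step equals it with probability $\gtrsim x^{-5/2}$. The $N$ possible positions of the large step give disjoint events, which proves the lower bound.

(b) Both sides are positive. It therefore suffices to bound their ratio above and below along a subsequence of any sequence $(N,n)$ with $N\to\infty$. With $r=r(n)$, we have $\mathbb P(S_N=n)=E(n)\,\mathbb P_r(S_N=n)$. After passing to a subsequence, one of three cases holds.

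*If $n$ is constant,* then $r\asymp_n1/N$ and $v(n)\asymp_n1$. Also $1\ge\mathbb P_r(S_N=n)\ge\binom Nn(p_1^{(r)})^n(p_0^{(r)})^{N-n}\gtrsim_n1$.

*If $(N-n)/s$ is bounded,* then $E(n)$ and $v(n)/s$ are bounded above and below, and (6) applies.

*If both $n$ and $(N-n)/s$ tend to infinity,* put $\varepsilon=1-n/N$, so that $n\varepsilon^3\to\infty$. Under $\mathbb P_r$, the sum $S_N$ has mean $n$ and variance
$$\varsigma^2=1/(\log r)'(n)\asymp n/\varepsilon\asymp v(n)^2.$$
The third absolute central moments of the steps sum to $O(Nr(1-r)^{-3/2})=O(n\varepsilon^{-3})=o(\varsigma^3)$. Lyapunov's central limit theorem therefore applies. By (5),
$$|\phi_r(t/\varsigma)|^N\le\exp(-c\min\{t^2,|t|^{3/2}\})\qquad(|t|\le\pi\varsigma).$$
Fourier inversion and dominated convergence give $\varsigma\,\mathbb P_r(S_N=n)\to(2\pi)^{-1/2}$.

(c) Expanding $g^N+Nug'g^{N-1}$ gives
$$(N+1)a_n=\mathbb P(S_N=n)+N\sum_{i\le n}\mathbb P(S_{N-1}=i)\,(n-i)p_{n-i}.$$
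For $i\le n/2$, the factor $(n-i)p_{n-i}$ is $\frac2\pi b_n(1+O((i+1)/n))$ if $i\equiv n\pmod2$, and zero otherwise. That parity has probability $1/2$, and $\mathbb ES_{N-1}<N$. These terms of the sum thus total $\frac1\pi b_n(1+O(N/n))$. By (a) and $\sum_jjp_j=1$, the remaining terms total $O(Nn^{-5/2})$. The same bound holds for $\mathbb P(S_N=n)$. ∎

In particular, for $n\ge1$,
$$a_n\lesssim\frac{n}{(|n-N|+s)^{5/2}},\qquad\text{and the reverse holds for }n\ge N-1.\tag{7}$$

## C Proof of Theorem 1: Estimating the Eigenvalues

### C.1 Part (a)

Put $D=\nu-N$ and $R=D+s+w\lesssim\nu$. The two terms in the statement are
$$T_1=\frac{w}{w+s}\lambda(N'),\qquad T_2=\rho_k(\nu/R)^{5/2}\asymp Mw\nu R^{-5/2}.$$

**Lower bound.** We have $n_0\ge N-1$. The set $I\cap[n_0,n_0+\nu/\sqrt d]$ has $\gtrsim w$ points. At each of them $\lambda(n)\ge M/e$ by Lemma 1(i), and $a_n\gtrsim\nu R^{-5/2}$ by (7). This gives $T_2$.

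If $N'\notin I$, then $T_1=0$. Otherwise $I\cap[N',N'+\min\{s,\nu/\sqrt d\}]$ has $\gtrsim\min\{s,w\}$ points, at which $\lambda(n)\ge\lambda(N')/e$ and $a_n\gtrsim1/s$. This gives $T_1$.

**Upper bound.** We split $I$ into three groups.

*First group: $|n-N|+s\ge R/8$.* Here (7) gives $a_n\lesssim b_n(1+8N/R)^{5/2}$, so the contribution is $O(T_2)$. If any indices remain, then $s<R/8$, and hence $R>12$. Assume this from now on.

*Second group: the remaining $n$ with $\lambda(n)\le2\lambda(N')$.* They contribute at most $2\lambda(N')$, which is $O(T_1)$ if $w\ge s$. If $w<s$, then $D>3R/4$ and $w^{3/2}\le\nu$. Lemma 1(ii) then gives
$$\lambda(N')\lesssim Me^{-cD^2/w^2}\lesssim M(w/R)^{5/2}\lesssim T_2.$$

*Third group: all other $n$.* By unimodality, $x=n-N'$ satisfies $2\le x<R/8$. We first show that
$$x\,dD\ge N^2.\tag{8}$$
Every ratio (3) with index at least $N+1$ is at least $\max\{0,1-dD/N^2\}$. If $N'\in I$, this yields $\frac12>\lambda(N')/\lambda(n)\ge1-\frac x2\,dD/N^2$. If $N'\notin I$, the ratio at $k\ge N+1$ vanishes, so $dD\ge N^2$. In both cases (8) holds.

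Next, $D\ge R/4$. Otherwise $w>5R/8>7$, which gives $R<2\nu/\sqrt d$ and $N>\nu/2$. Then $x\,dD<dR^2/32<N^2$, contradicting (8).

It follows that $N<n<N+D/2$. By Lemma 1(ii),
$$\lambda(n)\lesssim Me^{-c\tau},\qquad\tau=\frac{dD^2}{n\nu}\ge\frac{D^2}{w^2}.$$
We have $\nu/n\lesssim1+\tau$, because $n\le\nu/2$ forces $D\ge\nu/2$. If $n\le2N$, then (8) gives $D/x\le4\tau\nu/n$. If $n>2N$, then $D/x\le2\nu/n$. In either case $D/x\lesssim(1+\tau)^2$, so
$$a_n\lambda(n)\lesssim M\nu x^{-5/2}e^{-c\tau}\lesssim M\nu R^{-5/2}e^{-cD^2/(2w^2)}.$$
There are fewer than $D$ such indices, and $De^{-cD^2/(2w^2)}\lesssim w$. The third group therefore contributes $O(T_2)$. ∎

### C.2 Part (b)

For $x\ge2$, let $\Delta(x)=B(x-1)-d+\Lambda/x$. By Lemma 2,
$$-\Delta'(x)\asymp\frac{N(N+1-x)_++\Lambda}{x^2}.\tag{9}$$
Since $\Delta(\nu)>0>\Delta(N+1)$, the root $\xi$ exists and is unique, and $n_0\le m\le N$. Put
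$$H=E\lambda,\qquad T=\frac{mH(m)}{Nv(m)},\qquad V_0^2=\frac{mN^2}{NU+\Lambda},\qquad V=1+V_0,\qquad\omega_n=1+\frac{|n-m|}V.$$
The claim is that $\mu_{N,k}\asymp VT$. Treating $m\le N/2$ and $m>N/2$ separately shows that $V\lesssim v(m)\lesssim m^{2/3}\le s$.

**Reduction to a unimodal sequence.** For $n\in I$ with $n>k$, let $\chi_n=r(n-1)^2\lambda(n-2)/\lambda(n)$. By (3),
$$1-\chi_n=\frac{r(n-1)^2}{n-1}\,\Delta(n).\tag{10}$$
The factor multiplying $\Delta(n)$ is always $\lesssim n/N^2$, and is $\asymp n/N^2$ for $n\le2N$. Define $h$ on $I$ by $h(m)=1$ and $h(n-2)=\chi_nh(n)$. Then $h$ is unimodal with maximum at $m$.

Since $(\log E)'=-\log r$ and $r$ is monotone, the increments of $\log H$ and $\log h$ from $n-2$ to $n$ differ by at most $\log(r(n)/r(n-2))$. Summing,
$$\Big|\log\frac{H(n)}{H(m)h(n)}\Big|\le\Big|\log\frac{r(n)}{r(m)}\Big|.$$
By Lemma 3,
$$a_n\lambda(n)\asymp\frac{nH(n)}{N\,v(\min\{n,N\})}\Big(1+\frac{(n-N)_+}{s}\Big)^{-5/2}.$$
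The bound $V\lesssim m^{2/3}\le s$ gives $\max\{n/m,m/n\}\lesssim\omega_n^3$ and $1+|n-m|/s\lesssim\omega_n$. So $r(n)$, and every factor in the last display other than $H(n)$, lies within a factor $C\omega_n^C$ of its value at $m$. Hence
$$\omega_n^{-C}h(n)\lesssim\frac{a_n\lambda(n)}T\lesssim\omega_n^Ch(n)\qquad(n\in I).\tag{11}$$

**Lower bound.** For $n\in I$ with $m<n\le m+V_0$, (9) and (10) give
$$\chi_n-1\lesssim\frac{V_0(NU+\Lambda)}{mN^2}=\frac1{V_0}.$$
So $h\gtrsim1$ on $I\cap[m,m+V_0]$, which has $\gtrsim V$ points. By (11), $\mu_{N,k}\gtrsim VT$.

**Upper bound.** Let $y=N+1-\xi$, so that $y+s\asymp U$. Call the case $y\le s$, $\Lambda\le Ns$ *central*. In that case $m\asymp N$, $V\asymp v(m)\asymp s$ and $E(m)\asymp1$, so $VT\asymp\lambda(m)$. In all cases,
$$N(y+V)+\Lambda\gtrsim NU+\Lambda.$$

*Indices $n\le m$.* For $k<n\le\xi-V$, integrate (9) over the left half of $[n,\xi]$. That half carries at least half of the integral of $x^{-2}$, so
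$$\Delta(n)\gtrsim\big(N(y+V)+\Lambda\big)\Big(\frac1n-\frac1\xi\Big)\gtrsim\frac{(NU+\Lambda)V}{nm}.$$
By (10), $1-\chi_n\gtrsim V/V_0^2\ge1/V$. Thus $h(n)\lesssim e^{-c\omega_n}$ for all $n\le m$. By (11), these indices contribute $O(VT)$.

*Indices $n>m$, central case.* Since $m\ge n_0$, they contribute at most $\lambda(m)\asymp VT$.

*Indices $n>m$, other cases.* Now $y>s$ or $\Lambda>Ns$, so (9) gives
$$-\Delta(\xi+V)\gtrsim\frac{Ny\min\{y,V\}+\Lambda V}{m^2}\gtrsim\frac{V(NU+\Lambda)}{m^2}.$$
By (10) and the monotonicity of $\Delta$, $\chi_n-1\gtrsim1/V$ for $\xi+V\le n\le2N$. Hence $h(n)\lesssim e^{-c\omega_n}$ for $m<n\le2N$, and these indices contribute $O(VT)$.

Finally, take $n_1\in I\cap\{2N-1,2N\}$. Then $a_{n_1}\asymp N^{-3/2}$ and $\omega_{n_1}\gtrsim N^{1/3}$, so
$$\sum_{n>2N}a_n\lambda(n)\le\lambda(n_1)\lesssim N^{3/2}\,T\,\omega_{n_1}^Ce^{-c\omega_{n_1}}\lesssim T.\qquad∎$$

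### C.3 Part (c)

Let $c_N=N/(\pi(N+1))$, and write
$$\mu_{N,k}-c_N\rho_k=\sum_n(a_n-c_Nb_n)\lambda(n).$$
By Lemmas 3(c) and 1(iv), the terms with $n\ge4N$ total $O(N\rho_k/\nu)$. For $n<4N\le\nu/2$, Lemma 1 gives
$$\lambda(n)\lesssim\rho_k\sqrt\Lambda\,e^{-c\Lambda/N}\lesssim\rho_k\sqrt N\,e^{-c\Lambda/(2N)}.$$
Since $\sum_n(a_n+b_n)\lesssim1$, the claim follows. ∎

### C.4 The corollaries

*Corollary 1.* For $N=2$, Lemma 3 gives $a_n\asymp b_n$ and $\frac32a_n=\frac1\pi b_n(1+O(1/n))$ for all $n\ge1$. For even $n\ge2$, the Taylor coefficient of $\kappa$ is $(n+1)p_n$. By (4) it is positive and equals $\frac2\pi b_n(1+O(1/n))$. Multiply by $\lambda(n)$, sum, and apply Lemma 1(iv). ∎

*Corollary 2.* Here constants may depend on $d$, so $\nu\asymp w\asymp k^2$. By (1),
$$\lambda(n)\asymp n^{(1-d)/2}\,2^{-n}\binom{n}{(n-k)/2}\qquad(n\in I).$$
If $k\le n^{2/3}$, Stirling's formula gives $\lambda(n)\asymp n^{-d/2}e^{-k^2/(2n)}$. If $k>n^{2/3}$, both quantities are $O(e^{-\sqrt k/2})$, the first by Hoeffding's inequality.

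For $N\le\nu$, part (a) gives $\mu_{N,k}\asymp\lambda(N')+k^{-d-1}$. Since $k\gtrsim\sqrt N$, the claim follows.

For $N>\nu$, the inequality $B(\xi-1)\le d$ gives $N-m\lesssim\sqrt N$, and we have $\Lambda\le dN$. Part (b) then gives $\mu_{N,k}\asymp\lambda(m)$. Since $k\le m$ and $k^2\lesssim m\asymp N$, this has order $N^{-d/2}$, as claimed. ∎

## D Proof of Theorem 2: Optimizing the Degree

For $N=\lfloor\nu\rfloor$ we have $N'=n_0$. Theorem 1(a) and Lemma 1(iv) give
$$\mu_{N,k}\gtrsim\frac{Mw}{w+s}\asymp\frac{\rho_k\,\nu^{3/2}}{\nu/\sqrt d+\nu^{2/3}}\asymp\rho_k\min\{\sqrt\Lambda,\nu^{5/6}\}.$$

Conversely, $\mu_{N,k}\le M\lesssim\rho_k\sqrt\Lambda$ for every $N$. Since $|n-N|+s\ge n^{2/3}$, (7) gives $a_n\lesssim n^{5/6}b_n$. The indices $n\le2\nu$ therefore contribute $O(\nu^{5/6}\rho_k)$. By Lemma 1(iii), the others contribute $\lesssim Me^{-c\nu/w}\lesssim Mw/\nu\asymp\rho_k\sqrt\nu$. ∎

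## E Proof of Theorem 3: Arbitrary Placements

**Upper bound.** All four operations preserve nonnegative summable Taylor coefficients. We claim that for $0\le t\le1$,
$$\Sigma(1-t)\ge\Sigma(1)(1-Nt),\qquad\Theta(1-t)\ge\Theta(1)\big(1-Nt-\tfrac L2\sqrt{Nt}\big).$$
The claim holds at the input. Affine layers and sums preserve it, since they form nonnegative combinations. Products preserve it because $xy\ge x+y-1$ on $[0,1]^2$. For a ReLU, use the same inequality together with
$$g(x)\ge x,\qquad g'(x)=1-\frac{\arccos x}{\pi}\ge1-\tfrac12\sqrt{1-x}\qquad(0\le x\le1).$$
Thus $\bar\Theta=\Theta/\Theta(1)$ satisfies $1-\bar\Theta(1-t)\le\min\{1,(L+1)\sqrt{Nt}\}$.

By Lemma 1(ii), $\lambda(n)\lesssim M\min\{1,n/\nu\}\lesssim M(1-(1-1/\nu)^n)$. Summing against the coefficients of $\bar\Theta$ gives
$$\mu_k[\bar\Theta]\lesssim M\big(1-\bar\Theta(1-1/\nu)\big)\lesssim\rho_k\,\frac\nu w\,\min\{\sqrt\nu,(L+1)\sqrt N\}.$$
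Finally, $\nu/w\le\min\{\nu,\sqrt d\}\lesssim\min\{k,\sqrt d\}$, because $\nu\le k+1$ when $k\le\sqrt d$.

**Sharpness.** Multiply $N$ linear branches and apply a linear layer. This gives $(\Sigma_0,\Theta_0)=(u^N,(N+1)u^N)$. Append $L$ ReLUs, each followed by a linear layer:
$$\Sigma_j=g(\Sigma_{j-1}),\qquad\Theta_j=\Theta_{j-1}\,g'(\Sigma_{j-1})+\Sigma_j.$$
Then $\Theta_j(1)=N+j+1$. As $t\downarrow0$, we have $\Sigma_j(1-t)=1-Nt+o(t)$ and $g'(\Sigma_j(1-t))=1-\sqrt{2Nt}/\pi+o(\sqrt t)$. Therefore
$$\lim_{t\downarrow0}\frac{1-\bar\Theta_L(1-t)}{\sqrt{2t}}=\frac{\sqrt N}{\pi}\cdot\frac{\sum_{j=1}^L(N+j)}{N+L+1}\ge\frac{L\sqrt N}{2\pi}.\tag{12}$$

Let $Z_k$ be the dimension of the space of degree-$k$ harmonics, and let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. Every series $K$ with nonnegative summable coefficients satisfies
$$K(1)-K(u)=\sum_k\mu_k[K]\,Z_k\,(1-P_k(u)),$$
and all terms are nonnegative. Suppose $G_k[\Theta_L]\le\gamma$ for all large $k$. Comparing this expansion for $\bar\Theta_L$ with the one for $\sum_nb_nu^n$ gives $1-\bar\Theta_L(1-t)\le\gamma\sqrt{2t}+O(t)$ as $t\downarrow0$. By (12), $\gamma\ge L\sqrt N/(2\pi)$. ∎
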